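\documentclass[aps,pra,10pt,eqsecnum,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\avg}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\sE}{\mathsf E}
\newcommand{\sM}{\mathsf M}
\newcommand{\sP}{\mathsf P}
\newcommand{\sD}{\mathsf D}
\newcommand{\Eh}{\mathsf E_{\rm hol}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The best parametrization for the Van Trees bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Van Trees bound on a given Bayesian risk depends on the
coordinates in which it is computed. I maximize it over all
parametrizations and compare the result with the optimal, invariant
Gill-Levit bound. For a scalar parameter of interest, the two are equal
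at every sample size $n$. For a vector, the Lie brackets of the locally
least favorable vector fields open a gap. Unless the brackets vanish,
the gap has the exact order $n^{-4/3}$ when all parameters are of
interest and $n^{-3/2}$ when there is a nuisance parameter. If one
nuisance parameter is orthogonal to those of interest, I also find the
leading constant, which for two parameters of interest is the prior
average of a lowest Landau level. Nearly optimal parametrizations can
be built from many small cells, whose size shrinks with $n$. The
$n^{-4/3}$ law occurs already for the mean and variance of a normal
distribution, and the $n^{-3/2}$ law for the means of noncommuting
quantum observables.
\end{abstract}

\maketitle

\section{Introduction}

The Bayesian Cram\'er-Rao bound of Sch\"utzenberger and Van Trees
\cite{schutz,vantrees} changes when a model is reparametrized, although
the risk that it bounds does not. Tsang pointed out that this leaves
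the best parametrization in doubt \cite{tsang}. He avoided the
difficulty by formulating the larger family of Gill and Levit
\cite{gill} invariantly and finding its optimal member. Here I return
to the parametrizations and ask how close the best of them comes to the
invariant optimum. In other words, is the Gill-Levit family any
stronger than the Van Trees bound combined with a change of variables?

Let $\theta$ range over a compact convex set $\Theta\subset\R^p$ with
nonempty interior. There are $n$ independent and identically
distributed observations, each with a Fisher information matrix
$F(\theta)$ that is smooth and positive-definite on a neighborhood of
$\Theta$. The prior density is $\pi=\psi^2$, where $\psi$ is Lipschitz
on $\Theta$, smooth and positive in the interior, and zero on the
boundary. Prior expectation is written as $\avg{\cdot}$. The parameter
of interest is $\beta=(\theta^1,\dots,\theta^q)$, the other $p-q$
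components are nuisance parameters, and the loss is the squared
Euclidean error in $\beta$.

A parametrization is a smooth embedding $\tilde\theta$ of a
neighborhood of $\Theta$ into $\R^p$. It leaves $\beta$, the loss, and
the prior distribution unchanged. Its Van Trees bound on the Bayesian
risk is \cite{tsang,gill}
\begin{align}
\mathsf V(\tilde\theta)=\sum_{j=1}^q\avg{\tilde u^j}^\top
\big(n\avg{\tilde F}+\avg{\tilde G}\big)^{-1}\avg{\tilde u^j},
\qquad
\tilde u^j_a=\tilde\partial_a\beta^j,\qquad
\tilde G_{ab}=(\tilde\partial_a\ln\tilde\pi)(\tilde\partial_b\ln\tilde\pi),
\label{V}
\end{align}
where $\tilde F$, $\tilde\pi$, and $\tilde\partial_a$ are the
information, prior density, and partial derivatives in the new
coordinates. The Gill-Levit bounds depend instead on a tuple
$v=(v_1,\dots,v_q)$ of smooth vector fields:
\begin{align}
\mathsf B(v)=\frac{\big(\sum_j\avg{v_j\cdot\nabla\beta^j}\big)^2}
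{\sum_j\big\langle n|v_j|_F^2+[\dv(\pi v_j)/\pi]^2\big\rangle}.
\label{B}
\end{align}
Here $(v,v')_F=v^\top Fv'$ and $|v|_F^2=(v,v)_F$. The subject of this
paper is the gap
\begin{align}
\Delta=\mathsf B_{\max}-\mathsf V_{\max},\qquad
\mathsf B_{\max}=\sup_v\mathsf B(v),\qquad
\mathsf V_{\max}=\sup_{\tilde\theta}\mathsf V(\tilde\theta).
\end{align}

The answer depends on the least favorable fields of the local theory
and their Lie brackets,
\begin{align}
w_j=F^{-1}\nabla\beta^j,\qquad
c_{jk}=[w_j,w_k]=(w_j\cdot\nabla)w_k-(w_k\cdot\nabla)w_j .
\end{align}
With $\asymp$ denoting the same order as $n\to\infty$, I prove that
\begin{align}
\begin{array}{ll}
\Delta=0\ \text{for every }n\qquad&\text{if }q=1,\\[2pt]
\Delta=O(n^{-2})&\text{if $q=p$ and $c\equiv0$ on $\Theta$},\\[2pt]
\Delta\asymp n^{-4/3}&\text{if $q=p$ and $c\not\equiv0$ on $\Theta$},\\[2pt]
\Delta\asymp n^{-3/2}&\text{if $q<p$ and $c\not\equiv0$ on $\Theta$}.
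\end{array}
\label{summary}
\end{align}
The bounds themselves have order $n^{-1}$, and any fixed
parametrization misses $\mathsf B_{\max}$ at that order when
$c\not\equiv0$. Parametrizations that vary with $n$ therefore always
recover the leading term, but the brackets leave behind a fractional
power of $n$.

Section~\ref{sec_energy} turns the question into the minimization of an
energy, and Sec.~\ref{sec_patch} shows how to assemble a global
parametrization from unrelated local ones.
Sections~\ref{sec_scalar}--\ref{sec_nuisance} prove
Eq.~(\ref{summary}) and find the constant in its last line when there
is an orthogonal nuisance parameter. Section~\ref{sec_examples} gives
classical and quantum examples.

The closest earlier work is Ref.~\cite{tsang}, from which I take the
invariance of $\mathsf B$, the view of $\mathsf V$ as the case of
constant $v$, and the wavefunction $\psi$. Weighted versions of the Van
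Trees bound go back to Refs.~\cite{borovkov,bobrovsky}, their
asymptotic optimality is studied in Refs.~\cite{abushanab,aharon}, and
Ref.~\cite{jupp} treats manifolds. Recent work on minimax bounds
optimizes over priors together with diffeomorphisms \cite{takatsu} or
weight functions \cite{young}. For $p=1$ it is elementary that a
positive weight is a change of variable. For $p\ge2$, I know of no
earlier evaluation of $\mathsf V_{\max}$. The condition $c\equiv0$ for
$q=p$ is the dual flatness of information geometry \cite{amari}.

Several ideas in the proofs come from elsewhere. The bracket of a frame
is the dislocation density of continuum mechanics \cite{epstein}, and
fractional powers from a competition between bulk and surface energy
are familiar from the theory of microstructures \cite{kohn}. The lower
bound in Sec.~\ref{sec_full} is in the spirit of the Poincar\'e
inequality for functions with a small jump set \cite{degiorgi}.
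Section~\ref{sec_nuisance} draws on Robertson's uncertainty relation
\cite{robertson}, the localization of Schr\"odinger operators by
partitions of unity \cite{cycon}, and the Denjoy-type thickening of the
leaves of a foliation \cite{candel}.

\section{\label{sec_energy}Energy picture}

Call $v$ \emph{holonomic} if there is a parametrization in which all
the $v_j$ have constant components. Such fields commute. Following
Ref.~\cite{tsang}, let
\begin{align}
\sD_{v_j}\psi=(\dv v_j)\psi+2v_j\cdot\nabla\psi=\dv(\pi v_j)/\psi .
\end{align}
Define the mismatch, the prior information, and the energy of $v$ as
\begin{align}
\sM=\sum_j\avg{|v_j-w_j|_F^2},\qquad
\sP=\sum_j\int(\sD_{v_j}\psi)^2d^p\theta,\qquad
\sE=\sM+\frac{\sP}{n}.
\end{align}
Let $\Eh$ be the infimum of $\sE$ over holonomic $v$, and let
$\mathsf C=\sum_j|w_j|_F^2$ be the local Cram\'er-Rao bound.

\begin{proposition}\label{prop_energy}
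The two optimized bounds are given by
\begin{align}
n\mathsf B_{\max}=\avg{\mathsf C}-\inf_v\sE(v),\qquad
n\mathsf V_{\max}=\avg{\mathsf C}-\Eh .
\label{energy}
\end{align}
Hence $\mathsf B_{\max}=\avg{\mathsf C}/n+O(n^{-2})$ and
$0\le\Delta=\Eh/n+O(n^{-2})$.
\end{proposition}
\begin{proof}
Write Eq.~(\ref{B}) as $A(v)^2/Q(v)$, with $A$ linear and $Q$
quadratic. Over any linear space of tuples, its supremum equals that of
$2A-Q$. Completing the square gives
$n[2A(v/n)-Q(v/n)]=\avg{\mathsf C}-\sE(v)$, and the first identity
follows. Both $A$ and $Q$ are invariant \cite{tsang}. For constant
components $\tilde v_j$ in a parametrization $\tilde\theta$,
\begin{align}
2A-Q=\sum_j\big[2\tilde v_j^\top\avg{\tilde u^j}
-\tilde v_j^\top(n\avg{\tilde F}+\avg{\tilde G})\tilde v_j\big],
\end{align}
whose maximum is Eq.~(\ref{V}). This gives the second identity.
Finally, $0\le\inf_v\sE(v)\le\sE(w)=\sP(w)/n$.
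\end{proof}

The task is thus to approximate $w$ by holonomic fields without
creating too much prior information. A fixed parametrization offers
only a finite-dimensional space of fields, so its mismatch stays away
from zero unless $w$ belongs to that space.

From now on, $\psi$ is extended by zero, and $F^{-1}$ is interpolated
to the identity matrix outside a neighborhood of $\Theta$, so that $F$
and $w$ are defined on $\R^p$ with bounded derivatives. Constants in
$\lesssim$ and $O(\cdot)$ may depend on the model, the prior, and
auxiliary quantities that have been fixed, but not on $n$, $v$, or the
small scales. I often use Liouville's formula: for any local
coordinates $y$,
\begin{align}
\dv\frac{\partial}{\partial y^a}=\frac{\partial\ln J}{\partial y^a},
\qquad J=\Big|\det\frac{\partial\theta}{\partial y}\Big| .
\label{liouville}
\end{align}

\section{\label{sec_patch}Patchwork parametrizations}

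Where a parametrization expands distances enormously, its coordinate
fields are nearly zero. Such regions can absorb any incompatibility
between local coordinate systems.

A \emph{cell} is a bounded open set $U\subset\R^p$ with an
orientation-preserving diffeomorphism $y$ of $U$ \emph{onto} $\R^p$,
whose $p$ coordinate fields are bounded and have divergences in
$L^2(U)$. A \emph{patchwork} is a finite family of disjoint cells
$(U_i,y_i)$. Its fields are $v_j=\partial/\partial y_i^j$ on $U_i$ and
$v_j=0$ elsewhere. Its energy is defined as before, with the integral
in $\sP$ taken over the cells.

\begin{proposition}[Gluing]\label{prop_glue}
If $p\ge2$, every patchwork satisfies $\Eh\le\sE(v)$.
\end{proposition}
\begin{proof}
The disc theorem \cite{palais} says that two orientation-preserving
smooth embeddings of a closed $p$-ball in a connected oriented
$p$-manifold without boundary differ by a diffeomorphism that is the
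identity outside a compact set. Fix $R\ge1$ and let
$K_i=\{|y_i|\le4R\}$. These are disjoint embedded balls. The complement
of finitely many such balls is connected, since $p\ge2$. Moving them one
at a time, each in the complement of the others, gives a diffeomorphism
$\Psi$ of $\R^p$ with $\Psi=b_i+y_i$ on $K_i$, where the $b_i$ are
distant and widely separated points.

Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,1]$
and $\chi=0$ on $[2,\infty)$. For $\Lambda\ge1$, put
\begin{align}
g(r)=\int_0^r\frac{ds}{\chi(s)+[1-\chi(s)]/\Lambda}
+\Lambda r_0[1-\chi(r-1)],
\end{align}
where $r_0\in[0,2]$ is the number for which the integral equals
$\Lambda(r-r_0)$ when $r\ge2$. Then $g(r)=r$ for $r\le1$,
$g(r)=\Lambda r$ for $r\ge3$, and $g'\ge1$. Moreover $1/g'$ equals
$\chi+(1-\chi)/\Lambda$ for $r\le2$ and
$1/\{\Lambda[1-r_0\chi'(r-1)]\}$ for $r\ge2$, so its derivative is
bounded uniformly in $\Lambda$. Define a diffeomorphism of $\R^p$ by
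\begin{align}
\tilde\theta=\Lambda b_i+Rg(r)\hat y\ \text{ on }K_i,\qquad
\tilde\theta=\Lambda\Psi\ \text{ elsewhere},
\end{align}
with $r=|y_i|/R$ and $\hat y=y_i/|y_i|$.

Outside the $K_i$, the fields $\partial/\partial\tilde\theta^j$ and
their derivatives tend to zero uniformly on $\Theta$ as
$\Lambda\to\infty$. On $K_i$, they equal
$\sum_aA_{aj}\,\partial/\partial y_i^a$, where
\begin{align}
A=\frac{\hat y\hat y^\top}{g'}+\frac rg(I-\hat y\hat y^\top),\qquad
\sum_a\frac{\partial A_{aj}}{\partial y_i^a}
=\frac{\hat y^j}{R}\Big[\Big(\frac1{g'}\Big)'
+\frac{p-1}{r}\Big(\frac1{g'}-\frac rg\Big)\Big].
\end{align}
Both expressions are bounded uniformly in $R$ and $\Lambda$, and $A=I$
for $|y_i|\le R$. For a function $f$ and a field $e$, one has
$\sD_{fe}\psi=f\sD_e\psi+(e\cdot\nabla f)\psi$. The energy density on
$K_i$ is therefore bounded by a fixed integrable function on $U_i$, and
it agrees with that of $v$ where $|y_i|\le R$. Let $\Lambda\to\infty$
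and then $R\to\infty$. The energy tends to $\sE(v)$ by dominated
convergence.
\end{proof}

Coordinates with a bounded range can be made to cover $\R$ as follows.
For $0<\eps\le1/2$, fix a smooth $\mu_\eps:(-1,1)\to(0,1]$ that equals
$1$ on $[-1+\eps,1-\eps]$, tends to $0$ at $\pm1$, and obeys
$|\mu_\eps'|\le2/\eps$. Then $s\mapsto\int_0^sds'/\mu_\eps(s')$ maps
$(-1,1)$ onto $\R$. To \emph{stretch} a coordinate is to apply this
map, rescaled to the range of the coordinate. The corresponding
coordinate field is multiplied by $\mu_\eps$.

Stretching is free when the cell tapers to zero thickness. A
\emph{lens} is a bounded open set with coordinates
$(y,s)\in Q\times(0,1)$, where $Q\subset\R^{p-1}$ is an open cube, such
that the coordinate fields are bounded with square-integrable
divergences, and the volume density $J$ is at most a constant times
$\operatorname{dist}(y,\partial Q)^2$.

\begin{proposition}[Lenses]\label{prop_lens}
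Let $q<p$. On each of finitely many disjoint lenses, let
$v_1,\dots,v_q$ be linearly independent constant combinations of the
$\partial/\partial y^a$, and let $v=0$ elsewhere. Then $\Eh\le\sE(v)$,
with $\sP$ integrated over the lenses.
\end{proposition}
\begin{proof}
Stretch all coordinates, and take the same combinations of the new
coordinate fields. A linear change of coordinates makes them the first
$q$ coordinate fields, and since $q<p$ it can also fix the orientation.
The result is a patchwork. The derivatives of $\mu_\eps$ add to
$\sD_{v_j}\psi$ a term of size $O(1/\eps)$ on a set of volume
$O(\eps^3)$, which tends to zero in $L^2$ as $\eps\to0$. The other
terms converge by dominated convergence, and
Proposition~\ref{prop_glue} applies.
\end{proof}

\section{\label{sec_scalar}Scalar parameter of interest}

A single vector field need not be holonomic, as it may have zeros or
closed orbits. These obstructions turn out to cost nothing.

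\begin{theorem}\label{thm_scalar}
If $q=1$, then $\mathsf V_{\max}=\mathsf B_{\max}$ for every $n$ and
$p$.
\end{theorem}
\begin{proof}
I show that $\Eh\le\sE(v)$ for every smooth field $v$. If $p=1$, the
field $v_\eps=(v^2+\eps^2)^{1/2}$ is holonomic, with
$\tilde\theta=\int d\theta/v_\eps$. As $\eps\to0$, $v_\eps\to|v|$ and
$\sD_{v_\eps}\psi\to\operatorname{sgn}(v)\sD_v\psi$ boundedly. Since
$w>0$, the limiting energy is at most $\sE(v)$.

Let $p\ge2$. Cutting $v$ off in a boundary layer of width $\eps$
changes the energy by $o(1)$, because the gradient $O(1/\eps)$ of the
cutoff is multiplied by $\psi=O(\eps)$. So assume that $v$ is supported
in the interior of a smooth, compact, connected domain $\Omega$ inside
the interior of $\Theta$. The uniformly elliptic Neumann problem
\begin{align}
\dv(\pi\bar v)=\dv(\pi v)\ \text{ in }\Omega,\qquad
\bar v=F^{-1}\nabla m,\qquad
\bar v\ \text{tangent to }\partial\Omega
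\end{align}
has a solution $m$ that is smooth up to the boundary, as its source
integrates to zero. Set $\bar v=0$ outside $\Omega$. Integration by
parts gives
\begin{align}
\int_\Omega\pi\,(v-\bar v,\bar v-w)_F\,d^p\theta
=\int_\Omega\pi\,(v-\bar v)\cdot\nabla(m-\beta)\,d^p\theta=0 .
\end{align}
Thus $\sM(\bar v)\le\sM(v)$, while $\sP(\bar v)=\sP(v)$. It suffices to
approximate $\bar v$.

The flow $\Phi_\tau$ of $\bar v$ is complete and preserves the open set
$\mathcal O$ of interior points of $\Omega$ where $\bar v\ne0$. There
$m$ increases strictly along orbits. If $\Sigma\subset\mathcal O$ is a
coordinate patch of a level set of $m$, then
$(\tau,x)\mapsto\Phi_\tau(x)$ is therefore a diffeomorphism of
$\R\times\Sigma$ onto an open tube. Cover $\mathcal O$ by countably
many tubes $\Phi_\R(\Sigma_i)$, and put
$A_i=\Sigma_i\setminus\bigcup_{k<i}\Phi_\R(\Sigma_k)$. The sets
$\Phi_\R(A_i)$ partition $\mathcal O$. Given $\eps>0$, there are thus
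finitely many compact sets $C_i\subset A_i$ and an $R\ge1/\eps$ such
that the sets $\Phi_{[-R,R]}(C_i)$ cover $\mathcal O$ up to volume
$\eps$.

The compact sets $\Phi_{[-2R,2R]}(C_i)$ are disjoint. They remain so if
each $C_i$ is replaced by the union of the closed cubes that meet it in
a sufficiently fine grid on $\Sigma_i$. The interior $Q$ of each such
cube gives a cell $\Phi_{(-2R,2R)}(Q)$, once all coordinates are
stretched with $\mu_{1/2}$ and a coordinate of $Q$ is reflected if
necessary. The field of this patchwork is $f\bar v$, where $0\le f\le1$,
$f=1$ on $\mathcal O$ except for volume $\eps$, and
$|\bar v\cdot\nabla f|\le2/R$ within the cells. Its energy is at most
$\sE(\bar v)+o(1)$ as $\eps\to0$. Proposition~\ref{prop_glue} completes
the proof.
\end{proof}

For $p\ge2$, the proof works for any smooth scalar function
$\beta(\theta)$.

\section{\label{sec_full}No nuisance parameters}

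Let $q=p$. The coframe dual to the $w_j$ consists of the forms
$\sum_aF_{ja}d\theta^a$. The brackets vanish if and only if these forms
are closed, that is,
\begin{align}
\partial_bF_{ja}=\partial_aF_{jb}\quad\text{on }\Theta .
\label{hessian}
\end{align}
As $F$ is symmetric and $\Theta$ is convex, this means that $F$ is the
Hessian of a function of $\beta$.

\begin{theorem}\label{thm_full}
Let $q=p\ge2$. If Eq.~(\ref{hessian}) holds, $\Delta=O(n^{-2})$.
Otherwise, every holonomic $v$ with a sufficiently small mismatch obeys
\begin{align}
\sM^2\sP\gtrsim1,
\label{M2P}
\end{align}
and $\Delta\asymp n^{-4/3}$.
\end{theorem}
\begin{proof}
Under Eq.~(\ref{hessian}), $F$ is the Jacobian matrix of a map
$\tilde\theta$, which is injective on the convex set $\Theta$ because
$F>0$. Then $w_j=\partial/\partial\tilde\theta^j$ is holonomic and
$\Eh\le\sP(w)/n$. Suppose from now on that Eq.~(\ref{hessian}) fails.
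By Proposition~\ref{prop_energy}, the claim about $\Delta$ is that
$\Eh\asymp n^{-1/3}$.

\emph{Upper bound.} Cover $\Theta$, up to a null set, by the open cubes
of a grid with side $2\ell$. On the cube with center $\theta_i$, put
$F_i=F(\theta_i)$ and
\begin{align}
y^a=[F_i(\theta-\theta_i)]^a
+\int_0^{\theta^a-\theta_i^a}\Big[\frac1{\mu_\eps(s/\ell)}-1\Big]ds .
\end{align}
The Jacobian matrix is $F_i+D>0$, where $D$ is diagonal with entries
$1/\mu^{(a)}-1\ge0$ and
$\mu^{(a)}=\mu_\eps((\theta^a-\theta^a_i)/\ell)$. Since $|y|\to\infty$
at the boundary of the cube, $y$ is a proper local diffeomorphism, and
hence a diffeomorphism onto $\R^p$. Its coordinate fields are the
columns $V_a$ of the bounded symmetric matrix $V=(F_i+D)^{-1}$. The
matrix $VD=I-VF_i$ is bounded too, so $|V_a|\lesssim\mu^{(a)}$ and
\begin{align}
\partial_aV=\frac{\partial_a\mu^{(a)}}{(\mu^{(a)})^2}V_aV_a^\top
=O\Big(\frac1{\eps\ell}\Big).
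\end{align}
Outside walls that fill a fraction $O(\eps)$ of the cube, $V$ is the
constant $F_i^{-1}=F^{-1}+O(\ell)$. The cubes thus form a patchwork
with
\begin{align}
\sM\lesssim\ell^2+\eps,\qquad \sP\lesssim\frac1{\eps\ell^2}.
\end{align}
Taking $\eps=\ell^2=n^{-1/3}$ in Proposition~\ref{prop_glue} gives
$\Eh\lesssim n^{-1/3}$.

\emph{Lower bound.} After relabeling, $c_{12}$ is nowhere zero on some
closed ball $B$ in the interior of $\Theta$. Let $B'$ be the concentric
ball of half the radius. Let $v$ be holonomic with small $\sM$, let $V$
be the matrix with columns $v_j$, and put $\delta_j=v_j-w_j$. Choose
constants $r,b>0$ such that, on $B$, $|V-F^{-1}|\le r$ implies that
$f=\ln|\det V|$ lies in $(-b,b)$. As $\pi$ is bounded below on $B$, the
set
\begin{align}
Z=\{\theta\in B:|V-F^{-1}|>r\}
\end{align}
has volume $O(\sM)$. In particular, $V$ is invertible somewhere. After
a linear change of the parametrization, I may then write
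$v_j=\partial/\partial y^j$. Equation~(\ref{liouville}) gives
\begin{align}
\frac{\partial f}{\partial y^j}=\dv v_j,\qquad
\norm{\dv v_j}_{L^2(B)}\lesssim1+\sqrt{\sP},
\label{df}
\end{align}
where the estimate follows from
$\psi\dv v_j=\sD_{v_j}\psi-2v_j\cdot\nabla\psi$.

Let $\omega=\zeta(\theta)\chi(f)$. Here $\zeta$ and $\chi$ are fixed
smooth cutoffs with values in $[0,1]$; $\zeta$ equals $1$ on $B'$ and
is supported in the interior of $B$, while $\chi$ equals $1$ on
$[-b,b]$ and has compact support. Regard $\omega$ as a smooth function
of $y\in\R^p$, extended by zero. On its support, $d^py$ and
$d^p\theta$ are comparable. Also, $\omega=1$ on $B'\setminus Z$, and
$\chi'(f)=0$ on $B\setminus Z$. Equation~(\ref{df}) and the
Cauchy-Schwarz inequality give
\begin{align}
\int_{\omega=1}d^py\gtrsim1,\qquad
S\equiv\int\Big(\Big|\frac{\partial\omega}{\partial y^1}\Big|
+\Big|\frac{\partial\omega}{\partial y^2}\Big|\Big)d^py
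\lesssim1+\sqrt{\sM\sP},\qquad
\int_{\omega>0}(|\delta_1|+|\delta_2|)\,d^py\lesssim\sqrt{\sM}.
\label{three}
\end{align}

From each point with $\omega=1$, draw the square loop in $y$ space with
sides of length $\ell$ in the directions $+y^1,+y^2,-y^1,-y^2$. Take
\begin{align}
\ell=\frac{\ell_0}{1+\sqrt{\sM\sP}},
\end{align}
with $\ell_0$ a small constant. If a loop leaves $\{\omega>0\}$, the
variation of $\omega$ along it is at least $2$. The integral of this
variation over all starting points in $\R^p$ is $2\ell S$, so the
starting points of such loops have measure at most
$\ell S\lesssim\ell_0$. For small $\ell_0$, the loops that stay in
$\{\omega>0\}$ thus have starting points of measure $\gtrsim1$.
Averaging over them with the last estimate in Eq.~(\ref{three}) yields
one such loop with
\begin{align}
\oint(|\delta_1|+|\delta_2|)\,|dy|\lesssim\ell\sqrt{\sM}.
\end{align}

Its image in $B$ is a closed path that solves
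$\dot\theta=\pm[w_j(\theta)+\delta_j]$ on the successive sides. By
Gronwall's inequality, it stays within $O(\ell\sqrt{\sM})$ of the path
with the same starting point and $\delta_j=0$. The latter path fails to
close by $\ell^2c_{12}+O(\ell^3)$. Hence
$\ell^2\lesssim\ell\sqrt{\sM}+\ell^3$. For small $\ell_0$ this gives
$\ell\lesssim\sqrt{\sM}$, or $\sqrt{\sM}+\sM\sqrt{\sP}\gtrsim1$, and
Eq.~(\ref{M2P}) follows for small $\sM$. Consequently, every holonomic
$v$ has either $\sE\ge\sM\gtrsim1$ or
$\sE\gtrsim\sM+1/(n\sM^2)\gtrsim n^{-1/3}$.
\end{proof}

The parametrization that achieves the optimal order resembles cracked
mud. It is affine on plates of size $n^{-1/6}$, which are pulled far
apart across cracks of width $n^{-1/2}$. Larger plates would follow $w$
too poorly, and more cracks would add too much prior information.

\section{\label{sec_nuisance}Nuisance parameters}

\subsection{Uncertainty relation}

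The proof of Eq.~(\ref{M2P}) relies on the fact that $p$ fields
determine a volume. With fewer fields, a weaker relation survives. To
state it, consider at each $\theta$ the arrays of tangent vectors
$\lambda_{jk}=-\lambda_{kj}$, $1\le j,k\le q$, and define a norm of the
brackets by
\begin{align}
\norm{c}=\max_{N(\lambda)\le I}\ \sum_{j<k}(\lambda_{jk},c_{jk})_F,
\qquad
N(\lambda)_{jl}=\sum_k(\lambda_{jk},\lambda_{lk})_F .
\label{norm}
\end{align}
The constraint is convex, since
$\eta^\top N(\lambda)\eta=\sum_k|\sum_j\eta_j\lambda_{jk}|_F^2$. The
norm is continuous in $\theta$, and for $q=2$ it equals $|c_{12}|_F$.

\begin{proposition}\label{prop_uncertainty}
Along any sequence of holonomic tuples with $\sM\to0$,
\begin{align}
\liminf\sqrt{\sM\sP}\ge\avg{\norm{c}} .
\end{align}
Consequently, $\liminf_{n\to\infty}n^{3/2}\Delta\ge2\avg{\norm c}$.
\end{proposition}
\begin{proof}
Given $\eps>0$, there is a smooth $\lambda(\theta)$ that obeys
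$N(\lambda)\le I$ and comes within $\eps$ of the maximum in
Eq.~(\ref{norm}) on all of $\Theta$. Indeed, a nearly optimal array with
$N<I$ remains so in a neighborhood, and such arrays can be combined by
a partition of unity. With $\delta_j=v_j-w_j$,
\begin{align}
0=[v_j,v_k]=c_{jk}+(v_j\cdot\nabla)\delta_k-(v_k\cdot\nabla)\delta_j
+(\delta_j\cdot\nabla)w_k-(\delta_k\cdot\nabla)w_j .
\end{align}
Pair this with $\pi\lambda_{jk}$, sum over $j<k$, and integrate by parts
to remove the derivatives from $\delta$. There is no boundary term, as
$\pi$ vanishes there. Using $\dv(\pi v_j)=\psi\sD_{v_j}\psi$, I find
\begin{align}
\sum_{j<k}\avg{(\lambda_{jk},c_{jk})_F}
=\sum_k\int\Big(\sum_j(\sD_{v_j}\psi)\lambda_{jk},\,\psi\delta_k\Big)_F
d^p\theta+O(\sqrt{\sM}+\sM).
\end{align}
The left side is at least $\avg{\norm c}-\eps$. The sum on the right is
at most $\sqrt{\sP\sM}$, by the Cauchy-Schwarz inequality and
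$N\le I$. This proves the first claim, since $\eps$ is arbitrary. For
the second, any sequence with $\sE=O(n^{-1/2})$ has $\sM\to0$, and
$\sqrt n\,\sE\ge2\sqrt{\sM\sP}$. Now apply
Proposition~\ref{prop_energy}.
\end{proof}

\subsection{Order of the gap}

A nuisance direction allows a cell to end gradually: it becomes thinner
while its neighbors become thicker. This removes the need for cracks.
Write $\theta=(x,z)$ with $z=\theta^p$. Fix a smooth function $\varphi$
on $\R^{p-1}$, a product of one-dimensional bumps, that is positive on
$(-1,1)^{p-1}$ and zero elsewhere.

\begin{theorem}\label{thm_nuisance}
If $q<p$, then $\Delta=O(n^{-3/2})$. If also $c\not\equiv0$ on
$\Theta$, then $\Delta\asymp n^{-3/2}$.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop_energy} and \ref{prop_uncertainty}, it
suffices to show that $\Eh\lesssim n^{-1/2}$. I place disjoint flat
sheets nearly tangent to $w$ and thicken them into lenses that fill
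space. Let $\sigma$ have components $-F_{pa}/F_{pp}$, $a<p$. Since
$(Fw_j)_p=0$, each $w_j$ has the form $(w_j',\sigma\cdot w_j')$, and
the $w_j'\in\R^{p-1}$ are linearly independent.

\emph{Sheets.} Let $t=\kappa\ell^2$, where the constant $\kappa$ is
chosen below and $\ell$ is small enough that $t\le\ell$. For each point
$\theta_i=(x_i,z_i)$ of the lattice $\ell\mathbb Z^{p-1}\times
t\mathbb Z$, put
\begin{align}
Q_i=x_i+(-\ell,\ell)^{p-1},\qquad
h_i^0(x)=z_i+\sigma(\theta_i)\cdot(x-x_i).
\end{align}
For small $\ell$, consecutive functions $h_i^0$ over the same cube
differ by between $t/2$ and $2t$. Call $i$ and $k$ neighbors if
$|h_i^0-h_k^0|\le9t$ somewhere on $Q_i\cap Q_k$. Neighbors have
$|\theta_i-\theta_k|\lesssim\ell$ and therefore
$|\sigma(\theta_i)-\sigma(\theta_k)|\lesssim\ell$. The oscillation of
$h_i^0-h_k^0$ on $Q_i\cap Q_k$ is thus at most $C_0\ell^2$, with $C_0$
independent of $\kappa$. Choose $\kappa>41\cdot3^{p-1}C_0$. Neighbors
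then differ by at most $10t$ on their whole overlap, so each $i$ has at
most $41\cdot3^{p-1}$ neighbors.

Enumerate the lattice and choose offsets $b_i\in[0,t]$ one at a time,
so that the graphs of $h_i=h_i^0+b_i$ over $Q_i$ are disjoint. This is
possible because each earlier neighbor forbids an interval of length at
most $C_0\ell^2$, and other sheets forbid nothing.

\emph{Lenses.} Let $\alpha_i(x)=\varphi((x-x_i)/\ell)^2$. Let $H$ be
smooth, with $H=0$ on $(-\infty,-4]$, $H=1$ on $[4,\infty)$, and $H'>0$
in between. For $x\in Q_i$, define the locally finite sums
\begin{align}
Z_i(x,z)&=\sum_k\alpha_k(x)\Big[H\Big(\frac{z-h_k(x)}t\Big)
-1_{\{h_k(x)<h_i(x)\}}\Big],\\
\rho(x,z)&=t\,\partial_zZ_i
=\sum_k\alpha_k(x)H'\Big(\frac{z-h_k(x)}t\Big).
\end{align}
Disjointness makes each indicator constant on the convex set
$Q_i\cap Q_k$, so $Z_i$ is smooth. Furthermore $\rho\asymp1$: its sum
has a bounded number of nonzero terms, every $x$ lies in the middle
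half of some cube, and some sheet over that cube passes within $3t$ of
$z$.

Let $U_i=\{(x,z):x\in Q_i,\ 0<Z_i<\alpha_i\}$. If $z\ge h_i+4t$ then
$Z_i\ge\alpha_i$, and if $z\le h_i-4t$ then $Z_i\le0$. Thus
$|z-h_i|<4t$ on $U_i$, and only neighbors of $i$ contribute to the sums
there. If $k$ is the next sheet above $i$ at a given $x$, then
$Z_k=Z_i-\alpha_i$ on that vertical line. The $U_i$ therefore cut each
vertical line into consecutive intervals. They are disjoint and fill
$\R^p$ up to a null set.

On $U_i$, use the coordinates $x$ and $s=Z_i/\alpha_i\in(0,1)$. The
volume density is $J=t\alpha_i/\rho$. Write the coordinate field of
$x^a$ as $e_a=\partial_a+\gamma_a\partial_z$. Applying $e_a$ to
$Z_i=s\alpha_i$ gives
\begin{align}
\frac1t\sum_k\alpha_kH'\Big(\frac{z-h_k}t\Big)
[\gamma_a-\sigma_a(\theta_k)]=O(1/\ell),
\end{align}
so $\gamma_a=\sigma_a(\theta_i)+O(\ell)$. It follows that
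$e_a(z-h_k)=O(\ell)$ for all neighbors $k$, and that
$e_a\rho=O(1/\ell+\ell/t)=O(1/\ell)$. By Eq.~(\ref{liouville}),
\begin{align}
\dv e_a=\partial_a\ln\alpha_i+O(1/\ell),\qquad
\int_{U_i}(\dv e_a)^2d^p\theta\lesssim
t\int\Big(|\nabla\sqrt{\alpha_i}|^2+\frac{\alpha_i}{\ell^2}\Big)d^{p-1}x
\lesssim\frac{t\ell^{p-1}}{\ell^2}.
\end{align}
The remaining coordinate field is $J\partial_z$, which is bounded and
has bounded divergence. Hence $U_i$ is a lens.

On $U_i$, take $v_j=\sum_a[w_j'(\theta_i)]^ae_a$, which equals
$w_j+O(\ell)$. There are $O(1/(t\ell^{p-1}))$ lenses that meet
$\Theta$, so $\sM\lesssim\ell^2$ and $\sP\lesssim\ell^{-2}$.
Proposition~\ref{prop_lens} with $\ell=n^{-1/4}$ gives the result.
\end{proof}

\subsection{Landau level}

The nuisance parameter $z$ is \emph{orthogonal} to $\beta$ if
$(F^{-1})^{pj}=0$ near $\Theta$ for all $j\le q$. For $p=q+1$, this is
the notion of Cox and Reid \cite{cox}. The $w_j$ then have no $z$
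component, so the sheets are parallel and can be stacked as densely as
one likes. The shape of each lens can now be optimized.

\begin{theorem}\label{thm_landau}
If $q<p$ and $z$ is orthogonal to $\beta$, then
\begin{align}
\lim_{n\to\infty}n^{3/2}\Delta=2\avg{\norm c}.
\end{align}
\end{theorem}
\begin{proof}
By Propositions~\ref{prop_energy} and \ref{prop_uncertainty}, I need
only show that $\limsup\sqrt n\,\Eh\le2\avg{\norm c}$.

\emph{Shape of a lens.} The constraint in Eq.~(\ref{norm}) is strictly
feasible, so Lagrange duality gives
\begin{align}
2\norm c=\inf_{\Gamma>0}\mathcal G(\Gamma),\qquad
\mathcal G(\Gamma)=\max_\lambda\Big\{2\sum_{j<k}(\lambda_{jk},c_{jk})_F
+\tr\Gamma[I-N(\lambda)]\Big\},
\end{align}
where $\Gamma$ is a symmetric $q\times q$ matrix. Singular $\Gamma$ can
be omitted, because adding $\eps I$ raises $\mathcal G$ by at most
$q\eps$. In an eigenbasis of $\Gamma$,
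$\tr\Gamma N=\sum_{j<k}(\Gamma_j+\Gamma_k)|\lambda_{jk}|_F^2$. The
maximizer therefore obeys
\begin{align}
\Gamma\lambda+\lambda\Gamma=c,\qquad
\mathcal G(\Gamma)=\tr\Gamma+\tr\Gamma N(\lambda).
\end{align}
The function $\mathcal G$ is convex in $\Gamma$ and jointly continuous
in $\theta$ and $\Gamma>0$. Given $\eps>0$, a partition of unity
provides a smooth $\Gamma(\theta)>0$, constant outside a compact set,
with $\mathcal G\le2\norm c+\eps$ on $\Theta$. Put $S=-\Gamma\lambda$.
Its entries are vectors with no $z$ component, and
$S_{jk}-S_{kj}=-c_{jk}$.

For each $\theta$, define a function of $y\in\R^{p-1}$ with unit $L^2$
norm, and its energy, by
\begin{align}
\phi(y)&\propto\varphi(y/R)
\exp\Big(-\frac14\sum_{j,k\le q}\Gamma_{jk}y^jy^k\Big),\\
\mathcal E&=\sum_{k\le q}\int\Big[4\Big(\frac{\partial\phi}{\partial y^k}\Big)^2
+\Big|\sum_{j\le q}y^jS_{jk}\Big|_F^2\phi^2\Big]d^{p-1}y .
\label{landau}
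\end{align}
As $R\to\infty$, the marginal of $\phi^2$ in $(y^1,\dots,y^q)$ becomes
Gaussian with covariance $\Gamma^{-1}$. The two terms of $\mathcal E$
tend to $\tr\Gamma$ and $\tr\Gamma N(\lambda)$, uniformly in $\theta$.
Fix $R$ so that $\mathcal E\le2\norm c+2\eps$ on $\Theta$.

\emph{Local coordinates.} For each $\theta_i=(x_i,z_i)$ in the lattice
$\ell^3\mathbb Z^p$, let $W$ be the $(p-1)\times(p-1)$ matrix whose
columns $W_a$ are $w_a'(\theta_i)$ for $a\le q$ and the standard basis
vectors for $a>q$. It is invertible, since its leading $q\times q$
block is a principal block of $F^{-1}$. Define coordinates
$y=y_i(x)\in(-R\ell,R\ell)^{p-1}$ by
\begin{align}
x=x_i+Wy+\frac12\sum_{a,b}T_{ab}y^ay^b,\qquad
T_{ak}=T_{ka}=(W_a\cdot\nabla_x)w_k'+S_{ak}\quad(k\le q).
\end{align}
Here all coefficients are evaluated at $\theta_i$, $S_{ak}=0$ for
$a>q$, and $T_{ab}=0$ if both indices exceed $q$. The symmetry of $T$
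is consistent because $c_{jk}+S_{jk}-S_{kj}=0$. For $k\le q$,
\begin{align}
\frac{\partial x}{\partial y^k}
=w_k'(x,z_i)+\sum_{j\le q}y^jS_{jk}+O(\ell^2).
\label{jet}
\end{align}

\emph{Stacking.} Consider all lattice points with a given $z_i$. Let
\begin{align}
\alpha_i^0(x)=\frac{\ell^{2(p-1)}}{|\det W(\theta_i)|}
\phi_i\big(y_i(x)/\ell\big)^2,\qquad
\nu=\sum_i\alpha_i^0,\qquad\alpha_i=\alpha_i^0/\nu,
\end{align}
where $\phi_i$ is the profile at $\theta_i$ and $\alpha_i^0$ is
extended by zero. At a given $x$, there are $O(\ell^{-2(p-1)})$ nonzero
terms. Freezing $W$ and $\phi$ at $(x,z_i)$ and dropping $T$, in the
sums for $\nu$ and $\ell\nabla\nu$, changes each by $O(\ell)$. What
remains are Riemann sums of mesh $O(\ell^2)$ for $\int\phi^2=1$ and
$(W^{-1})^\top\int\nabla\phi^2=0$. Thus $\nu=1+O(\ell)$ and
$\nabla\nu=O(1)$. Counting terms also gives
$\sum_i|\nabla\alpha_i|\lesssim1/\ell$.

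Order these lattice points lexicographically, and define $U_i$ by
\begin{align}
z=z_i+\ell^3\Big[\sum_{i'<i}\alpha_{i'}(x)+s\alpha_i(x)\Big],
\qquad0<s<1,\quad\alpha_i(x)>0 .
\end{align}
These sets are disjoint and fill the slab $z_i<z<z_i+\ell^3$ up to a
null set. They are lenses with coordinates $(y_i,s)$. The volume
density is $\ell^{2p+1}\phi_i(y/\ell)^2$ times a factor $1+O(\ell)$
with bounded gradient. Take $v_k=\partial/\partial y_i^k$, whose $z$
component is $O(\ell^2)$. Equations~(\ref{jet}) and (\ref{liouville})
give
\begin{align}
v_k-w_k=\sum_{j\le q}y^jS_{jk}+O(\ell^2),\qquad
\dv v_k=\frac2\ell(\partial_k\ln\phi_i)(y/\ell)+O(1).
\end{align}
With $\ell=n^{-1/4}$, the lens $U_i$ contributes
$\ell^{3p+2}[\pi(\theta_i)\mathcal E(\theta_i)+O(\ell)]$ to $\sE$.
Summing over the $O(\ell^{-3p})$ lenses that meet $\Theta$ gives a
Riemann sum, and
$\sqrt n\,\sE\to\avg{\mathcal E}\le2\avg{\norm c}+2\eps$.
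Proposition~\ref{prop_lens} finishes the proof.
\end{proof}

For $q=2$, at a point where $c_{12}\ne0$, an optimal choice is
$\Gamma=|c_{12}|_FI/2$. The integrand of Eq.~(\ref{landau}) in the
$(y^1,y^2)$ plane is then
\begin{align}
4|\nabla\phi|^2+\tfrac14|c_{12}|_F^2|y|^2\phi^2 .
\end{align}
This is the energy density of a real wavefunction in a uniform magnetic
field of strength $|c_{12}|_F$, in the symmetric gauge. The constant
$2|c_{12}|_F$ is the lowest Landau level, and the thickness of each
lens follows the probability density of the ground state.

\section{\label{sec_examples}Examples}

\subsection{Normal distribution}

Let $\beta=\theta=(m,s)$ be the mean and variance of a normal
distribution. Then
\begin{align}
F=\operatorname{diag}\Big(\frac1s,\frac1{2s^2}\Big),\qquad
w_1=s\,\partial_m,\qquad w_2=2s^2\partial_s,\qquad
c_{12}=-2s^2\partial_m .
\end{align}
The sample mean and the unbiased sample variance have the total risk
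$s/n+2s^2/(n-1)=\mathsf C/n+O(n^{-2})$. By
Proposition~\ref{prop_energy}, $\mathsf B_{\max}$ is within $O(n^{-2})$
of the minimum Bayesian risk. Theorem~\ref{thm_full} thus shows that
the best Van Trees bound falls short of the \emph{true} minimum risk by
an amount of exact order $n^{-4/3}$, for every prior considered here.
If $\beta$ consists of the moments $m$ and $m^2+s$ instead, the
information is a Hessian \cite{amari} and $\Delta=O(n^{-2})$.

Now append an unrelated experiment with its own parameter $z$ and an
independent prior. The minimum risk for $(m,s)$ does not change, but
$z$ is orthogonal, and Theorem~\ref{thm_landau} gives the smaller
shortfall
\begin{align}
\Delta\sim4\avg{s^{3/2}}\,n^{-3/2}.
\end{align}
An irrelevant parameter therefore strictly tightens the best Van Trees
bound for large $n$. The same device brings every model within the
scope of Theorem~\ref{thm_landau}.

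\subsection{Quantum estimation}

The proofs use only that $F$ is a smooth positive-definite tensor. They
apply unchanged to the quantum bounds of Ref.~\cite{tsang}, in which
$F$ is replaced by the Helstrom information $K$ \cite{helstrom}.

For two equally bright incoherent point sources and a Gaussian
point-spread function of unit width, the information per photon about
the centroid and the separation $d>0$ is \cite{tnl}
\begin{align}
K=\operatorname{diag}\Big(1-\frac{d^2}4e^{-d^2/4},\ \frac14\Big).
\end{align}
Equation~(\ref{hessian}) fails on every open set, so
$\Delta\asymp n^{-4/3}$ for their joint estimation.

Next, take the model of all full-rank density operators $\varrho$ in a
finite dimension. Let $\beta^j=\tr\varrho B_j$, where the observables
$B_j$ and the identity are linearly independent. The field $w_j$ has
the score $B_j-\beta^j$. It is the projection to unit trace of the
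linear field $\dot\varrho=(B_j\varrho+\varrho B_j)/2$, a well-known
gradient flow \cite{ciaglia}. Commuting two such linear fields gives
\begin{align}
c_{jk}=\tfrac14\big[[B_k,B_j],\varrho\big],
\end{align}
where the brackets on the right are operator commutators. The Lie
brackets thus vanish on $\Theta$ if and only if the observables
commute. If they do not, $\Delta$ has order $n^{-3/2}$, or $n^{-4/3}$
when $\beta$ determines the state.

For a qubit with Bloch vector $r$ and $\beta=(r_1,r_2)$, one has
$w_j=\partial_j-r_j\,r\cdot\nabla$ and
$c_{12}=r_1\partial_2-r_2\partial_1$. Both $w_j$ annihilate
$z=r_3/(1-r_1^2-r_2^2)^{1/2}$, so $z$ is orthogonal to $\beta$. The
Helstrom metric is Euclidean on vectors perpendicular to $r$. For a
convex $\Theta$ in the coordinates $(r_1,r_2,z)$,
Theorem~\ref{thm_landau} gives
\begin{align}
\Delta\sim2\Big\langle\sqrt{r_1^2+r_2^2}\Big\rangle\,n^{-3/2}.
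\end{align}

\section{Conclusion}

For a scalar parameter of interest, the freedom to choose a
parametrization is exactly as powerful as the freedom to choose a
Gill-Levit vector field. For a vector it is generally weaker, because
coordinate fields commute and least favorable fields need not. The loss
is governed by the tradeoff $\sM^2\sP\gtrsim1$ without nuisance
parameters and by $\sM\sP\gtrsim1$ with them.

Three finer questions remain open. I have not found the constant in the
$n^{-4/3}$ law. I do not know whether the lower bound $2\avg{\norm c}$
is sharp without an orthogonal parameter. Finally, when $2\le q<p$ and
the $w_j$ commute but are not globally holonomic, the results here give
only $\Delta=O(n^{-3/2})$ in general.

\end{document}
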